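\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Sbb}{\mathbb S}
\newcommand{\Sob}{\mathscr W}
\newcommand{\Leb}{\mathscr L}

\begin{document}

\title{Regularity of the stress for energies convex in the Cauchy-Green strain tensor: continuity in two dimensions and a singularity in three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a stored energy is frame indifferent and convex in the Cauchy-Green strain tensor, its minimization relaxes to a convex problem, known for membranes as tension field theory. This problem is vectorial and not strictly convex, and its minimizers need not be unique or continuously differentiable. For a two-dimensional body, we prove that every relaxed minimizer is locally Lipschitz and that the stress is continuous, with a logarithmic modulus, across the taut, wrinkled and slack regions. No isotropy, strict convexity or smallness of the data is assumed. It follows that almost every wrinkled point lies on a straight tension ray. In three dimensions continuity fails: we construct a smooth energy, uniformly convex in the strain tensor, whose unique minimizer is an orientation-preserving bi-Lipschitz map with discontinuous stress. It also fails in the plane for general convex integrands with the same growth and smoothness. Finally, we give a necessary and sufficient condition for the original non-convex problem to have a minimizer.
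\end{abstract}

\section{Introduction}

\subsection{Stored energy minimization and its relaxation}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain and let $m\ge n\ge2$. A deformation $y:\Omega\to\R^m$ describes a solid if $m=n$, and a membrane in space if $n=2$ and $m=3$. Given a Lipschitz map $y_\partial$, consider the problem
\begin{equation}\label{eq:cov}
J:=\inf\Big\{\int_\Omega W(\nabla y)\,dx:\ y\in y_\partial+\Sob^{1,p}_0(\Omega;\R^m)\Big\}.
\end{equation}
The stored energy density $W:\R^{m\times n}\to[0,\infty)$ satisfies the following two assumptions throughout.

\begin{assumption}[Growth and smoothness]\label{ass:growth}
There are $p\ge2$ and positive constants $c_0,c_1,c_2,L$ such that, for all $F$ and $F'$,
\begin{gather*}
c_1|F|^p-c_0\le W(F)\le c_2(1+|F|^p),\\
|DW(F)-DW(F')|\le L(1+|F|+|F'|)^{p-2}|F-F'|.
\end{gather*}
\end{assumption}

\begin{assumption}[Strain convexity]\label{ass:convex}
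We have $W(F)=\widetilde W(F^TF)$, where $\widetilde W$ is convex and continuously differentiable on the closed cone $\Sbb^n_+$ of positive semidefinite matrices.
\end{assumption}

If $\widetilde W$ is a polynomial, the bound on $DW$ follows from the growth condition. In particular, all Saint Venant-Kirchhoff (SVK) energies with a positive definite stiffness tensor are covered, isotropic or not.

By results of Pipkin \cite{Pipkin} and of Le Dret and Raoult \cite{LDR}, the quasiconvex envelope of $W$ is the convex function
\begin{equation}\label{eq:LDR}
V(F):=\min_{P\in\Sbb^n_+}\widetilde W(F^TF+P).
\end{equation}
The relaxation theorem \cite[Thm.~9.1]{Dacorogna} then gives
\begin{equation}\label{eq:relaxed}
J=\min\Big\{\int_\Omega V(\nabla y)\,dx:\ y\in y_\partial+\Sob^{1,p}_0(\Omega;\R^m)\Big\}.
\end{equation}
We call the solutions of \eqref{eq:relaxed} \emph{relaxed minimizers}, and $\sigma=DV(\nabla y)$ the \emph{stress}.

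Henrion, Korda, Kru\v z\'ik and Sehnalov\'a \cite{HKKS} recently deduced from \eqref{eq:LDR} that the occupation measure formulation of \eqref{eq:cov} has no relaxation gap. They compute $J$ with the moment-SOS hierarchy and recover a relaxed minimizer, in $\Leb^2$, as the barycenter of an optimal measure. This leaves open what the solution looks like at a point: whether the stress is bounded, whether it can jump, and how the body wrinkles. These questions are the subject of the present paper.

\subsection{A model problem with wrinkles}\label{sec:model}

Let $m=n=2$ and $W(F)=|F^TF-I|^2$. In terms of the singular values $s_1\ge s_2$ of $F$,
\[
V(F)=(s_1^2-1)_+^2+(s_2^2-1)_+^2 .
\]
The body is taut where $s_2>1$, wrinkled where $s_1>1>s_2$, and slack where $s_1\le1$. For $\lambda>1$ and any $1$-Lipschitz function $g$, the map
\[
y(x)=(\lambda x_1,\,g(x_2))
\]
has the constant stress $4\lambda(\lambda^2-1)e_1\otimes e_1$, so it is a relaxed minimizer for its own boundary values. Its gradient can be discontinuous everywhere. Thus Lipschitz continuity is the best possible regularity for $y$, and ellipticity fails even where the stress is large. Continuity can only be expected for the stress.

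\subsection{Known regularity results}

Tension field theory \cite{Pipkin,Steigmann} describes wrinkled regions by families of straight rays, assuming that the solution is smooth. For weak solutions of degenerate convex problems, difference quotients give Sobolev regularity of the stress, see Carstensen and M\"uller \cite{CM}. In the plane this falls just short of boundedness.

For scalar problems with a large degeneracy set, continuity results are due to De Silva and Savin \cite{DSS}, Santambrogio and Vespri \cite{SV}, and Colombo and Figalli \cite{CF}. They use maximum principles or De Giorgi's method. These tools extend to systems when the integrand depends only on $|F|$, see \cite{Uhlenbeck,BDGP}, but elastic energies do not have this form. Even for the strictly convex integrand $s_1^p+s_2^p$, Daskalopoulos and Uhlenbeck \cite{DU} note that the disparity between the singular values defeats hole filling. They obtain $\nabla y\in\Leb^s_{\rm loc}$ for all finite $s$.

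In three dimensions, \v Sver\'ak and Yan \cite{SY} and Mooney and Savin \cite{MS} constructed singular minimizers of smooth uniformly convex functionals. Guerra and Tione \cite{GT} recently gave a polyconvex example in the plane. These constructions do not impose Assumption~\ref{ass:convex}. For the regularity problem in elasticity, see Ball \cite{Ball}.

\subsection{Contribution}

We decide whether the stress is continuous in each of the two physical dimensions.
\begin{enumerate}
\item For $n=2$ and every $m\ge2$, relaxed minimizers are locally Lipschitz and the stress is continuous (Theorem~\ref{thm:cont}). The reason is that, under strain convexity, a nonzero stress determines the derivative of $y$ in one direction. This improves the Caccioppoli inequality in that direction only. Averaging over thin sectors around that direction turns the improvement into continuity.
\item For $m=n=3$, the stress can be discontinuous, even if $\widetilde W$ is smooth and uniformly convex, the body is taut and the minimizer is a bi-Lipschitz homeomorphism (Theorem~\ref{thm:sing}). So Uhlenbeck's regularity theorem does not extend from functions of $\tr(F^TF)$ to convex functions of $F^TF$.
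\end{enumerate}
We also justify the straight rays of tension field theory for arbitrary boundary data (Theorem~\ref{thm:rays}), and characterize when \eqref{eq:cov} has a minimizer (Theorem~\ref{thm:exist}).

\subsection{Outline}

Section~\ref{sec:stress} collects properties of the stress that hold in every dimension. Section~\ref{sec:cont} proves continuity in the plane, and Section~\ref{sec:wrinkles} treats wrinkles and existence. Section~\ref{sec:3d} constructs the three-dimensional singularity. Section~\ref{sec:example} shows that convexity of $V$ alone is not enough in the plane. Section~\ref{sec:conclusion} lists open questions.

\section{The stress}\label{sec:stress}

In Sections~\ref{sec:stress} and~\ref{sec:cont}, the symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide constants that depend only on $m$, $n$ and the constants in Assumption~\ref{ass:growth}. For two matrices $F,F'$ we write $\Lambda=1+|F|+|F'|$.

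\begin{lemma}[Quadratic gap]\label{lem:gap}
The function $V$ is convex and continuously differentiable. Given $F$, let $P$ be optimal in \eqref{eq:LDR}, and put $G=F^TF+P$, $S=2D\widetilde W(G)$ and $\sigma=DV(F)$. Then
\begin{equation}\label{eq:kkt}
S\succeq0,\qquad SP=0,\qquad \sigma=FS,\qquad 1+|\sigma|\simeq(1+|F|)^{p-1}.
\end{equation}
Moreover, for $U\in\{V,W\}$ and $F'=F+H$,
\begin{equation}\label{eq:gap}
U(F')-V(F)-\sigma:H\ \gtrsim\ \Lambda^{2-p}|DU(F')-\sigma|^2+\Lambda^{-p}|H\sigma^T|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the growth condition, the minimum in \eqref{eq:LDR} is attained, $|G|\lesssim(1+|F|)^2$, and $V(F)\ge c_1|F|^p-c_0$. Optimality over the cone gives $S\succeq0$ and $S:P=0$, hence $SP=0$. If $G'$ is optimal for $F'$, convexity of $\widetilde W$ yields
\begin{equation}\label{eq:lower}
V(F')-V(F)\ \ge\ \tfrac12S:(G'-G)\ \ge\ FS:H+\tfrac12|HS^{1/2}|^2 .
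\end{equation}
In particular $V$ is convex.

We can write $F=AG^{1/2}$ with $A$ a contraction. Since $m\ge n$, the singular value decomposition shows that $A$ is a convex combination of isometries. Hence $F=\sum_i\theta_iF_i$ is a convex combination of matrices with $F_i^TF_i=G$. They satisfy $W(F_i)=V(F)$ and $DW(F_i)=F_iS$, so
\begin{equation}\label{eq:upper}
V(F+H)\le\sum_i\theta_iW(F_i+H)\le V(F)+FS:H+c\Lambda^{p-2}|H|^2 .
\end{equation}
Thus $V$ is differentiable, hence $C^1$, with $\sigma=FS$ and $|\sigma|\lesssim(1+|F|)^{p-1}$. The reverse bound in \eqref{eq:kkt} follows from $\sigma:F\ge V(F)-V(0)$.

The function $d(Z)=U(Z)-V(F)-\sigma:(Z-F)$ is nonnegative, because $W\ge V$. Put $q=DU(F')-\sigma$, so that $|q|\lesssim\Lambda^{p-1}$. Apply the Taylor bound for $U$ at $F'$, which is \eqref{eq:upper} or follows from Assumption~\ref{ass:growth}, to the increment $-\epsilon\Lambda^{2-p}q$. For a small constant $\epsilon$ it gives $0\le d(F')-\frac\epsilon2\Lambda^{2-p}|q|^2$. Finally, by \eqref{eq:lower},
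\[
|H\sigma^T|^2\le|HS^{1/2}|^2\,|FS^{1/2}|^2\le2d(F')\,\sigma:F\lesssim\Lambda^pd(F').\qedhere
\]
\end{proof}

The inequality \eqref{eq:lower} also underlies the minimality criterion of \cite{Gao}. A standard argument now shows that the stress belongs to the original problem \eqref{eq:cov}.

\begin{proposition}[Uniqueness of the stress]\label{prop:unique}
All relaxed minimizers have the same stress $\sigma$, and $\Div\sigma=0$. For every minimizing sequence $y_k$ of \eqref{eq:cov}, $DW(\nabla y_k)\to\sigma$ strongly in $\Leb^{p/(p-1)}(\Omega)$.
\end{proposition}

\begin{proof}
Fix a relaxed minimizer $y$. Its Euler-Lagrange equation is $\Div\sigma=0$. So, for any admissible $y'$, the left side of \eqref{eq:gap} with $F=\nabla y$ and $F'=\nabla y'$ integrates to $\int_\Omega U(\nabla y')\,dx-J$. Take $U=V$ for uniqueness. For convergence, take $U=W$ and use H\"older's inequality, noting that $\Lambda$ is bounded in $\Leb^p$.
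\end{proof}

The last term in \eqref{eq:gap} is the gain from strain convexity. To use it, we pair $\sigma$ with the Kirchhoff stress $K=F\sigma^T=FSF^T$ and define
\[
\Theta(F):=\big(\lambda^{1-p/2}\sigma,\ \lambda^{-p/2}K\big),\qquad \lambda:=(1+|\sigma|)^{1/(p-1)}\simeq1+|F| .
\]
By \eqref{eq:kkt},
\begin{equation}\label{eq:size}
1+|\Theta|\simeq(1+|F|)^{p/2},\qquad|\Theta|\lesssim|\sigma| .
\end{equation}

\begin{lemma}[One controlled direction]\label{lem:theta}
With primes denoting values at $F'$,
\begin{equation}\label{eq:theta}
|\Theta-\Theta'|^2\ \simeq\ \Lambda^{2-p}|\sigma-\sigma'|^2+\Lambda^{-p}|K-K'|^2\ \lesssim\ (\sigma-\sigma'):(F-F').
\end{equation}
If $\Theta'\ne0$, there is a unit vector $\xi\in\R^n$, depending only on $F'$, such that for all $F$
\begin{equation}\label{eq:direction}
\Lambda^{p/2-1}|(F-F')\xi|\lesssim\big(1+|\Theta'|^{-1}\big)|\Theta-\Theta'| .
\end{equation}
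\end{lemma}

\begin{proof}
For the equivalence in \eqref{eq:theta} we may assume $\lambda\ge\lambda'$, so that $\lambda\simeq\Lambda$. We have $\lambda^{p-1}-\lambda'^{\,p-1}\le|\sigma-\sigma'|$. Since $\frac{p/2-1}{p-1}\le\frac12$ and $\frac p2\le p-1$, this gives
\[
\big|\lambda^{1-p/2}-\lambda'^{\,1-p/2}\big|\,|\sigma'|\le\tfrac12\lambda^{1-p/2}|\sigma-\sigma'|,\qquad
\big|\lambda^{-p/2}-\lambda'^{\,-p/2}\big|\,|K'|\lesssim\lambda^{1-p/2}|\sigma-\sigma'| .
\]
The equivalence follows from the triangle inequality. The inequality in \eqref{eq:theta} follows by adding \eqref{eq:gap} for $U=V$ to the same estimate with $F,F'$ exchanged, and using
\[
K-K'=(F-F')\sigma'^{\,T}+F(\sigma-\sigma')^T .
\]

This identity also gives $|(F-F')\sigma'^{\,T}|\lesssim\Lambda^{p/2}|\Theta-\Theta'|$. Let $\xi$ be a right singular vector of $\sigma'$ for its largest singular value. Then
\[
\Lambda^{p/2-1}|(F-F')\xi|\lesssim\Lambda^{p-1}|\sigma'|^{-1}|\Theta-\Theta'| .
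\]
Fix a large constant $A$. If $1+|F|\le A(1+|F'|)$, then $\Lambda^{p-1}\lesssim1+|\sigma'|$, and \eqref{eq:direction} follows from \eqref{eq:size}. Otherwise \eqref{eq:size} gives $|\Theta-\Theta'|\gtrsim\Lambda^{p/2}$, and \eqref{eq:direction} is immediate.
\end{proof}

\begin{lemma}[Directional Caccioppoli inequality]\label{lem:cacc}
Let $y$ be a relaxed minimizer. Then $\Theta=\Theta(\nabla y)$ belongs to $\Sob^{1,2}_{\rm loc}(\Omega)$. For every unit vector $\xi$, every $b\in\R^m$ and every Lipschitz $\eta$ with compact support in $\Omega$,
\begin{equation}\label{eq:cacc}
\int\eta^2|\partial_\xi\Theta|^2\,dx\lesssim\int|\nabla\eta|^2(1+|\nabla y|)^{p-2}|\partial_\xi y-b|^2\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Let $D_h$ be the difference quotient of step $h$ in the direction $\xi$. Put $e_h=D_h\sigma:D_h\nabla y\ge0$ and $\Lambda_h=1+|\nabla y|+|\nabla y(\cdot+h\xi)|$. Testing $\Div D_h\sigma=0$ with $\eta^2(D_hy-b)$ gives
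\[
\int\eta^2e_h\le2\int|\eta|\,|\nabla\eta|\,|D_h\sigma|\,|D_hy-b| .
\]
By \eqref{eq:theta}, $|D_h\sigma|^2\lesssim\Lambda_h^{p-2}e_h$ and $|D_h\Theta|^2\lesssim e_h$. Therefore
\[
\int\eta^2|D_h\Theta|^2\lesssim\int|\nabla\eta|^2\Lambda_h^{p-2}|D_hy-b|^2 .
\]
As $h\to0$, both $\Lambda_h$ and $D_hy$ converge in $\Leb^p_{\rm loc}$, and the result follows.
\end{proof}

\section{Continuity in two dimensions}\label{sec:cont}

\begin{theorem}[Continuity of the stress]\label{thm:cont}
Let $n=2$ and let $y$ be a relaxed minimizer. Then $y$ is locally Lipschitz, and $\sigma$ and $K=\nabla y\,\sigma^T$ are continuous in $\Omega$. More precisely, let $B_R\subset B_{4R}\subset\Omega$ be concentric discs and put $M=1+(R^{-2}\int_{B_{4R}}|\nabla y|^p\,dx)^{1/p}$. Then
\[
\|\nabla y\|_{\Leb^\infty(B_R)}\lesssim M,\qquad
|\sigma(x)-\sigma(x')|\lesssim M^{p-1}\Big(\log\frac{4R}{|x-x'|}\Big)^{-1/8}\quad\text{for }x,x'\in B_R .
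\]
\end{theorem}

\begin{proof}
We use only two properties of $\Theta=\Theta(\nabla y)$. First, \eqref{eq:cacc} with $b=0$ gives
\begin{equation}\label{eq:C1}
\int\eta^2|\nabla\Theta|^2\lesssim\int|\nabla\eta|^2(1+|\Theta|)^2 .
\end{equation}
Second, for almost every $x^*$ with $\Theta(x^*)\ne0$, \eqref{eq:direction} and \eqref{eq:cacc} with $b=\nabla y(x^*)\xi$ give a direction $\xi$ such that
\begin{equation}\label{eq:C2}
\int\eta^2|\partial_\xi\Theta|^2\lesssim\big(1+|\Theta(x^*)|^{-2}\big)\int|\nabla\eta|^2|\Theta-\Theta(x^*)|^2 .
\end{equation}

Fix $\bar x\in B_R$ and use the conformal coordinates $x=\bar x+Re^{-t}(\cos\theta,\sin\theta)$. For an integer $k\ge0$, let $Q_k$ be the annulus $\{k<t<k+1\}$ and let $A_k$ be the mean of $\Theta$ over $Q_k$ for the measure $dt\,d\theta$. Put
\[
e_k=\int_{Q_k}|\nabla\Theta|^2dx,\qquad E_k=\sum_{j\ge k}e_j,\qquad M_T=1+E_0^{1/2}+\max_{k\le T}|A_k| .
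\]
By \eqref{eq:C1} and \eqref{eq:size}, $M_1\lesssim M^{p/2}$. The Poincar\'e and Cauchy-Schwarz inequalities give
\begin{equation}\label{eq:drift}
\int_{Q_k}|\Theta-A_k|^2\,dt\,d\theta\lesssim e_k,\qquad|A_l-A_k|^2\lesssim(l-k)E_k\quad(l\ge k).
\end{equation}
For an integer $T\ge1$, take $\eta=\min(t_+/T,1)$ in \eqref{eq:C1}. This yields
\begin{equation}\label{eq:decay}
E_T\lesssim M_T^2/T .
\end{equation}
Together, \eqref{eq:drift} and \eqref{eq:decay} only bound $|A_{2T}-A_T|$ by a multiple of $M_T$. We claim that in fact
\begin{equation}\label{eq:claim}
|A_k-A_T|\lesssim\delta:=M_T\,T^{-1/8}\qquad\text{for }T\le k\le2T .
\end{equation}

\emph{Step 1: an annulus with small energy.} Let $\kappa$ be a large constant. If $|A_k|\le\kappa\delta$ for all $k\in[T,2T]$, the claim holds. Otherwise let $k_0$ be the first index in this range with $|A_{k_0}|>\kappa\delta$, and let $\ell=\lceil T^{3/4}\rceil$. By \eqref{eq:drift} and \eqref{eq:decay},
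\[
|A_l-A_k|\lesssim\delta\qquad\text{whenever }T\le k\le l\le k+\ell,
\]
with a constant independent of $\kappa$. So the claim holds for $k\le k_0+\ell$. Choose $j\in[k_0,k_0+\ell)$ with
\[
e_j\le E_T/\ell\lesssim M_T^2\,T^{-7/4}.
\]

\emph{Step 2: a gain in one direction.} By \eqref{eq:drift}, we can choose $x^*\in Q_j$, outside any given null set, with $|\Theta(x^*)-A_j|^2\lesssim e_j\lesssim\delta^2$. Fix $\kappa$ so large that this forces $|\Theta(x^*)|\ge\delta\ge T^{-1/8}$. Taking $\eta=\min((t-j)_+,1)$ in \eqref{eq:C2}, we obtain
\[
\int_{\{t>j+1\}}|\partial_\xi\Theta|^2dx\lesssim T^{1/4}e_j\lesssim M_T^2\,T^{-3/2}.
\]

\emph{Step 3: a thin sector.} Let $\Sigma$ be the part of $\{t>j+1\}$ where the angle between $x-\bar x$ and $\xi$ is less than $\alpha:=T^{-1/4}$. On $\Sigma$, the radial derivative of $\Theta$ is bounded by $|\partial_\xi\Theta|+\alpha|\nabla\Theta|$. Hence
\[
\int_\Sigma|\partial_t\Theta|^2\,dt\,d\theta\lesssim M_T^2T^{-3/2}+\alpha^2E_T\lesssim M_T^2\,T^{-3/2}.
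\]
Let $A'_k$ be the mean of $\Theta$ over $\Sigma\cap Q_k$. For $j+1\le k\le2T$, the Cauchy-Schwarz inequality gives
\[
|A'_k-A'_{j+1}|^2\lesssim\frac T\alpha\,M_T^2\,T^{-3/2}=\delta^2 .
\]
Moreover $|A_k-A_k'|\le\int_{Q_k}|\partial_\theta\Theta|\,dt\,d\theta\lesssim e_k^{1/2}\lesssim\delta$, uniformly in $\alpha$. This proves \eqref{eq:claim}.

\emph{Step 4: summation.} By \eqref{eq:claim}, $M_{2T}\le(1+cT^{-1/8})M_T$. Iterating over $T=1,2,4,\dots$ gives $\sup_TM_T\lesssim M^{p/2}$. Summing \eqref{eq:claim} then shows that $A_k$ has a limit $A(\bar x)$, with
\[
|A(\bar x)|\lesssim M^{p/2},\qquad|A_k-A(\bar x)|\lesssim M^{p/2}k^{-1/8}\quad(k\ge1).
\]
By the Poincar\'e inequality and \eqref{eq:decay}, the mean of $|\Theta-A(\bar x)|$ over the disc of center $\bar x$ and radius $Re^{-k}$ is also $\lesssim M^{p/2}k^{-1/8}$. Hence $A=\Theta$ almost everywhere. Comparing two such discs on their intersection gives $|A(x)-A(x')|\lesssim M^{p/2}k^{-1/8}$ whenever $|x-x'|\le Re^{-k}$. The theorem now follows from \eqref{eq:size} and \eqref{eq:theta}.
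\end{proof}

\begin{remark}[Occupation measures]
Let $m=n=2$ and let $\mu(x,y,Z)$ be an optimal measure for the linear program of \cite{HKKS}. It is shown there that the conditional mean of $Z$ given $x$ is the gradient of a relaxed minimizer. Integrating \eqref{eq:gap} against $\mu$ gives $DW(Z)=DV(Z)=\sigma(x)$ for $\mu$-almost every $(x,y,Z)$. So all phases of the microstructure carry the same continuous stress. By \eqref{eq:kkt}, the variable $Z$ is bounded on the support of $\mu$ over each compact subset of $\Omega$.
\end{remark}

\section{Wrinkles and existence of minimizers}\label{sec:wrinkles}

\subsection{Tension rays}

\begin{theorem}[Wrinkles are straight]\label{thm:rays}
Let $n=2$ and let $y$ be a relaxed minimizer. The taut region $\{\rank\sigma=2\}$ is open, and in it $y$ is $C^1$ and $W(\nabla y)=V(\nabla y)$. Almost every point of the wrinkled region
\[
\Omega_w=\{\sigma\ne0,\ W(\nabla y)>V(\nabla y)\}
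\]
lies on an open $C^1$ arc with the following properties: $\sigma$ has rank one along the arc, the arc is tangent to the range of $\sigma^T$, and $y$ maps it one-to-one onto a straight segment.
\end{theorem}

\begin{proof}
Write $F=\nabla y$. By Theorem~\ref{thm:cont}, Lemma~\ref{lem:cacc} and \eqref{eq:theta}, the fields $\sigma$ and $K$ are continuous and belong to $\Sob^{1,2}_{\rm loc}$. Where $\rank\sigma=2$, we have $F=K\sigma(\sigma^T\sigma)^{-1}$, and $S$ is invertible, so $P=0$. This proves the first assertion.

Near a point where $\sigma\neq0$, choose $a\in\R^m$ and rotate the coordinates so that $X=\sigma^Ta$ has $X_1>0$. The field $X$ is continuous and divergence free, so $X=(\partial_2\psi,-\partial_1\psi)$ with $\psi\in C^1$. In the local $C^1$ coordinates $(s,t)=(x_1,\psi)$, the equation $\Div(fX)=g$ becomes $\partial_sf=g/X_1$. Consequently, a bounded function $f$ with $\Div(fX)\in\Leb^2$ has an absolutely continuous representative on almost every level curve of $\psi$.

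Since $F$ is a gradient and $FX=Ka$, mollifying $y$ shows that
\[
\Div(\partial_ky\otimes X)=\partial_k(Ka)-F\,\partial_kX\in\Leb^2,\qquad k=1,2 .
\]
So on almost every level curve $F$ is continuous, and $\Omega_w$ is a union of open arcs up to a null set. On these arcs $\rank\sigma=1$, by the first assertion and the continuity of $\sigma$.

Put $N=\sigma X/|X|^2$. The $\Sob^{1,2}$ field $\sigma-N\otimes X$ vanishes on $\{\rank\sigma=1\}$, so its divergence $-(X\cdot\nabla)N$ vanishes almost everywhere on that set. Hence, for almost every level, $N$ is constant on each of the arcs. By symmetry of $K$, we have on such an arc
\[
X_1\,\partial_sy=Ka=\sigma F^Ta=(a\cdot Ka)\,N .
\]
Here $N\cdot a=1$, and $a\cdot Ka=|S^{1/2}F^Ta|^2>0$ because $SF^Ta=X\ne0$. So $y$ moves strictly monotonically along a line.
\end{proof}

\subsection{A criterion for attainment}

The next result holds in every dimension and applies to the SVK energies above. It extends to stressed bodies the description, by Kirchheim, Spadaro and Sz\'ekelyhidi \cite{KSS}, of the set where a short map can be made isometric. We use the following case of \cite[Thm.~2.2]{KSS}: a map from the boundary of a ball of $\R^n$ to $\R^n$ with Lipschitz constant less than $1$ has a $1$-Lipschitz extension whose gradient lies in $O(n)$ almost everywhere in the ball.

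\begin{theorem}[Existence of minimizers]\label{thm:exist}
Let $m=n$ and let $\widetilde W$ be strictly convex with its minimum at $I$. The set $\mathcal U$ of points at which some two relaxed minimizers differ is open, and $\sigma=0$ almost everywhere in $\mathcal U$. Problem \eqref{eq:cov} has a minimizer if and only if
\begin{equation}\label{eq:criterion}
W(\nabla y)=V(\nabla y)\quad\text{almost everywhere in }\Omega\setminus\mathcal U
\end{equation}
for one, and then for every, relaxed minimizer $y$.
\end{theorem}

\begin{proof}
For two relaxed minimizers, equality holds in \eqref{eq:lower} almost everywhere. By strict convexity they have the same field $G$, and $G=I$ where $\sigma=0$. So the relaxed minimizers are exactly the admissible maps with $\nabla y^T\nabla y\preceq G$. The minimizers of \eqref{eq:cov} are those with $\nabla y^T\nabla y=G$.

Let $y,y'$ be bounded relaxed minimizers. Put $\bar y=(y+y')/2$, $u=(y-y')/2$ and
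\[
y_\epsilon=(1-\epsilon|u|^2)\,\bar y,\qquad\text{where }\epsilon>0\text{ and }\epsilon(|u|^2+4|\bar y|^2)\le1 .
\]
For $e\in\R^n$ we have $|\nabla\bar y\,e|^2+|\nabla u\,e|^2\le Ge\cdot e$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:short}
|\nabla y_\epsilon\,e|^2\le\big((1-\epsilon|u|^2)^2+4\epsilon^2|\bar y|^2|u|^2\big)\,Ge\cdot e\le(1-\epsilon|u|^2)\,Ge\cdot e .
\end{equation}
Thus $y_\epsilon$ is a relaxed minimizer. The relation $SP=0$ for $y_\epsilon$ gives $|u|^2S:G=0$. Since $S:G\ge|\nabla y\,S^{1/2}|^2$, we conclude that $y=y'$ almost everywhere on $\{\sigma\ne0\}$.

This conclusion extends to all relaxed minimizers, because their compositions with the projection onto a large ball are again relaxed minimizers. Since $G=I$ on $\{\sigma=0\}$, the difference of two relaxed minimizers has bounded gradient and is Lipschitz. So all of them are bounded, and $\mathcal U$ is open. It is covered by countably many sets $\{y\ne y'\}$, so $\sigma=0$ almost everywhere in $\mathcal U$. All relaxed minimizers have the same gradient almost everywhere outside $\mathcal U$, so \eqref{eq:criterion} does not depend on $y$ and is necessary.

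Conversely, take a convex combination $y_*$, with positive weights, of the maps $y_\epsilon$ belonging to this countable cover. By \eqref{eq:short}, $y_*$ is a relaxed minimizer with Lipschitz constant less than $1$ on each closed ball in $\mathcal U$. Cover almost all of $\mathcal U$ by disjoint such balls, and replace $y_*$ in each by the extension quoted above. Under \eqref{eq:criterion}, the resulting map satisfies $\nabla y^T\nabla y=G$ almost everywhere.
\end{proof}

For example, if $y_\partial(x)=\alpha x$ with $0<\alpha<1$, then $\mathcal U=\Omega$ and the infimum is attained, contrary to a statement in \cite[Sec.~1.2]{HKKS}. This particular case is classical \cite{DM}.

\section{A singularity in three dimensions}\label{sec:3d}

\begin{theorem}[Discontinuous stress]\label{thm:sing}
Let $m=n=3$ and let $\Omega$ be the unit ball. There exist a smooth, uniformly convex function $\widetilde W\ge0$ with bounded Hessian, and a bi-Lipschitz homeomorphism $y$ of $\R^3$, with the following properties. The map $y$ is one-homogeneous, smooth away from the origin, and has $\inf\det\nabla y>0$. It is the unique minimizer of both \eqref{eq:cov} and \eqref{eq:relaxed} for its own boundary values. The tensor $S$ is uniformly positive definite, and the stress is discontinuous at the origin.
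\end{theorem}

Such an energy satisfies Assumptions~\ref{ass:growth} and~\ref{ass:convex} with $p=4$. We follow the strategy of Mooney and Savin \cite{MS}: start from an axisymmetric scalar solution that degenerates on two polar caps, and repair the caps with a second component. The new difficulty is frame indifference. It forces $\sigma\nabla y^T$ to be symmetric, which couples the components. We use their extension lemma.

\begin{lemma}[{\cite[Lemma~2.1]{MS}}]\label{lem:MS}
Let $\varphi$ be a smooth function and $\nu$ a smooth vector field on a compact embedded submanifold of a Euclidean space. Suppose that $\varphi(q')-\varphi(q)-\nu(q)\cdot(q'-q)\ge c|q'-q|^2$ on the submanifold, with $c>0$. Then there is a smooth uniformly convex function on the whole space with value $\varphi$ and gradient $\nu$ on the submanifold.
\end{lemma}

\subsection{Homogeneous fields}

Homogeneity refers to positive dilations, and fields are smooth away from the origin unless stated otherwise. We use cylindrical coordinates $(r,\theta,x_3)$ and put
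\[
z=x_3/r,\qquad \xi=(x_1,x_2)/|x_3| .
\]
The \emph{caps} are the sets $\{z\ge\frac12\}$ and $\{z\le-\frac12\}$.

Let $X$ be a tangent field on the plane $x_3=1$, or on the cylinder $r=1$ with its flat coordinates $(\theta,z)$. Let $[X]$ be the zero-homogeneous extension of $X-\frac12(\Div X)\,x$. A direct computation shows that the fields $[X]$ are exactly the zero-homogeneous divergence-free fields on the corresponding cone. If $u$ is one-homogeneous and $A_u$ is the restriction of its Hessian to the tangent plane, Euler's identities give, on the plane or cylinder,
\begin{equation}\label{eq:euler}
[X]\cdot\nabla u=X\cdot\nabla u-\tfrac12u\Div X,\qquad[X]\cdot d\nabla u=A_uX\cdot dx .
\end{equation}

Suppose that $u$ is one-homogeneous, $s$ and $\varphi$ are zero-homogeneous, and $d\varphi=s:d\nabla u$. The \emph{gap} of $(u,s,\varphi)$ is
\[
B(x,x')=\varphi(x')-\varphi(x)-s(x):(\nabla u(x')-\nabla u(x)),\qquad|x|=|x'|=1 .
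\]
Since $B(x,\cdot)$ and its differential vanish at $x$, Taylor's formula on the sphere gives
\begin{equation}\label{eq:taylor}
|B(x,x')|\le c_u\big(\|\varphi\|_{C^2}+\|s\|_{C^0}\big)|x-x'|^2 .
\end{equation}

\subsection{The scalar solution}

Choose an even function $q\in C_c^\infty(\R)$ with $q=-1$ on $[-\frac12,\frac12]$, $q<0$ on $(-1,1)$, $q\ge0$ elsewhere, and
\begin{equation}\label{eq:q}
\int_0^\infty tq\,dt>0,\qquad2\int_1^\infty q\,dt<\int_0^1t(1-t)|q|\,dt .
\end{equation}
A small bump placed far away achieves both conditions. Define
\[
f(z)=\tfrac12\int|z-t|\,q(t)\,dt,\qquad v(x)=rf(z),\qquad a(z)=f-zf'=\int_{|z|}^\infty tq\,dt .
\]
Near the axis $v$ is a multiple of $|x_3|$, so it is smooth away from the origin. We have $\nabla v=ae_r+f'e_3$, and $A_v=\diag(a,q)$ on the cylinder. Also $a\ge0$ everywhere and $a>0$ on $[-1,1]$.

For an odd function $g$ whose derivative has compact support, put
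\[
s=[-2g(z)e_3]=g'e_r+(zg'-2g)e_3,\qquad\varphi_0(z)=-2\int_0^zgq\,dt .
\]
Then $d\varphi_0=s\cdot d\nabla v$. Let $B_0$ be the gap of $(v,s,\varphi_0)$.

\begin{lemma}\label{lem:scalar}
There is $c_*>0$ with the following property. For each $\delta>0$ there is a smooth $g$ such that $B_0\ge-\delta|x-x'|^2$ for all $x,x'$, and $B_0\ge c_*|x-x'|^2$ unless $x$ and $x'$ lie in the same cap.
\end{lemma}

\begin{proof}
Using $a'=-zq$ and $f''=q$, we find
\[
B_0=-\int_z^{z'}k(t)q(t)\,dt+g'(z)a(z')\big(1-\cos(\theta-\theta')\big),\qquad k(t)=2g(t)-2g(z)-(t-z)g'(z).
\]
First take $g'(z)=(1-|z|)_+$. The last term is nonnegative. By symmetry we may assume $z\le z'$. The integral vanishes if $z\ge1$ or $z'\le-1$. Otherwise it does not change when $z$ is replaced by $\max(z,-1)$, so let $-1\le z<1$.

Concavity of $g'$ on $[-1,1]$ gives $k(t)\ge(t-z)g'(t)$ for $t\in[z,1]$. If $z\ge0$, then $k(t)\le k(1)=0$ for $t>1$, so these $t$ contribute nonnegatively to $B_0$. If $z<0$, then $k\le2$, and by \eqref{eq:q} the contribution of $t>1$ is outweighed by that of $[0,1]$.

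Hence $B_0\ge0$. It vanishes only if $x=x'$, or $z,z'\ge1$, or $z,z'\le-1$. The same bounds give $B_0\ge c|x-x'|^2$ when $|z|,|z'|\le\frac34$. By compactness, $B_0\ge2c_*|x-x'|^2$ for all pairs that do not lie in the same cap, for some $c_*>0$.

Now mollify $g$. Since $q$, $a$ and $g'$ are supported in a fixed interval, a uniform change of size $\epsilon$ in $g'$ changes $B_0$ by $O(\epsilon|x-x'|^2)$. The lemma follows.
\end{proof}

\subsection{Making the stress symmetric}

Let $\eta$ be a smooth even function with $\eta=0$ for $|z|\le\frac14$ and $\eta=1$ for $|z|\ge\frac12$. For small $h>0$ define
\[
w=\eta(z)\frac{x_1x_2}{|x_3|},\qquad\Psi=(x_1+hw,\ x_2,\ x_3+h^2v),\qquad y=\Big(\frac{\Psi^1}h,\frac{\Psi^2}h,\frac{\Psi^3}{h^2}\Big).
\]
The map $\Psi$ is a small Lipschitz perturbation of the identity, so $y$ is bi-Lipschitz and preserves orientation. It differs from $(w,0,v)$ by a linear map. We seek a zero-homogeneous function $\varphi$ and a zero-homogeneous matrix field $\sigma$, with divergence-free rows $\sigma^1,\sigma^2,\sigma^3$, such that
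\begin{gather}
d\varphi=\sigma^1\cdot d\nabla w+\sigma^3\cdot d\nabla v,\label{eq:pot}\\
\sigma^1\cdot\nabla\Psi^3=h\,\sigma^3\cdot\nabla\Psi^1,\label{eq:sym1}\\
\sigma^2\cdot\nabla\Psi^3=h\,\sigma^3\cdot\nabla\Psi^2,\qquad\sigma^2\cdot\nabla\Psi^1=\sigma^1\cdot\nabla\Psi^2.\label{eq:sym2}
\end{gather}
These equations say that $d\varphi=\sigma:d\nabla y$ and that $\sigma\nabla y^T$ is symmetric. They also make sense for $h=0$.

\begin{lemma}\label{lem:complete}
Given a smooth $g$ and real numbers $\epsilon,N$, there is a solution $(\sigma,\varphi)$ that is smooth in $(x,h)$ for $x\ne0$ and small $h\ge0$. At $h=0$ it has the form
\[
\sigma=NI+e_3\otimes s+\epsilon\tau,\qquad\varphi=N(\partial_1w+\partial_3v)+\varphi_0+\epsilon\varphi_1,
\]
where $\tau$ and $\varphi_1$ do not depend on $g,\epsilon,N$. On the caps, $\tau^1=(\xi_2,\xi_1,0)$, $\tau^3=0$ and $\varphi_1=\frac12|\xi|^2$.
\end{lemma}

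\begin{proof}
We write $\varphi=N(\partial_1w+\partial_3v)+\varphi_0+\psi$ and construct $\sigma$ and $\psi$.

\emph{Step 1: near the equator.} Put $\gamma=(hg'-Nh^2a)/(1+h^2f')$ and
\begin{align*}
\bar\sigma^1&=Ne_1-\gamma'\sin\theta\,e_\theta+\gamma\cos\theta\,e_3,\\
\bar\sigma^2&=Ne_2+\gamma'\cos\theta\,e_\theta+\gamma\sin\theta\,e_3,\\
\bar\sigma^3&=Ne_3+s .
\end{align*}
These fields are divergence free. With $\psi=0$ they satisfy \eqref{eq:pot}--\eqref{eq:sym2} for $|z|\le\frac14$, where $w=0$. We now modify them in the upper half-space, away from the equator. The lower half-space is treated in the same way: reversing the signs of $x_3$ and $y^3$ only replaces $(v,s)$ by $(-v,-s)$, which does not affect the argument.

\emph{Step 2: the cap.} On the square $[-5,5]^2$ in the plane $x_3=1$, temporarily take $w=\xi_1\xi_2$, and look for
\[
\hat\sigma^1=Ne_1+[(\partial_2\hat\psi,\partial_1\hat\psi)] .
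\]
By \eqref{eq:euler}, the triple $(\hat\sigma^1,\bar\sigma^3,\hat\psi)$ satisfies \eqref{eq:pot} for any $\hat\psi$. Equation \eqref{eq:sym1} becomes
\[
(1+h^2v)\,\partial_1\partial_2\hat\psi=h^2\big(\partial_2\hat\psi\,\partial_1v+\partial_1\hat\psi\,\partial_2v+N\partial_1v\big)-h\,\bar\sigma^3\cdot\nabla\Psi^1 .
\]
Prescribe $\hat\psi=\frac\epsilon2|\xi|^2$ on the coordinate axes. This linear Goursat problem has a unique solution, given by Picard iteration, which is smooth in $(\xi,h)$. By uniqueness it is even in $\xi_1$, and it equals $\frac\epsilon2|\xi|^2$ when $h=0$.

\emph{Step 3: gluing the first and third rows.} On the cylinder, write $\hat\sigma^1=Ne_1+[\hat X]$ and $\bar\sigma^1=Ne_1+[\bar X]$. Fix a nonzero function $\beta\ge0$ in $C_c^\infty(\frac14,\frac12)$. For a number $\kappa$ and a tangent field $Y$ supported in the band $\mathcal T=\{\frac14\le z\le\frac12\}$, define
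\begin{gather*}
X=\eta\hat X+(1-\eta)\bar X+Y,\qquad\psi=\eta\hat\psi+\kappa\beta(z)\sin\theta,\\
\sigma^1=Ne_1+[X],\qquad\sigma^3=\bar\sigma^3+[A_v^{-1}(\nabla\psi-A_wX)],
\end{gather*}
where $\nabla\psi$ is the gradient on the cylinder. The field $\nabla\psi-A_wX$ vanishes outside $\mathcal T$, and $A_v$ is invertible near $\mathcal T$. By \eqref{eq:euler}, equation \eqref{eq:pot} holds for every $Y$.

Let $\rho$ be the value of $\sigma^1\cdot\nabla\Psi^3-h\sigma^3\cdot\nabla\Psi^1$ for $Y=0$. It is supported in $\mathcal T$. With $Q=A_v^{-1}A_w$, equation \eqref{eq:sym1} reads
\[
\tfrac12\Div\big((\Psi^3I+h\Psi^1Q)Y\big)=\tfrac32\big(Y\cdot\nabla\Psi^3+h\,QY\cdot\nabla\Psi^1\big)+\rho .
\]
Since $\Psi^3=z+O(h^2)$ on $\mathcal T$, we may take $Y=\ell\,(\Psi^3I+h\Psi^1Q)^{-1}e_\theta$ with a scalar unknown $\ell$. On each circle $z=\text{const}$ we obtain an ordinary differential equation
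\[
\tfrac12\partial_\theta\ell=b\,\ell+\rho
\]
with a smooth coefficient $b$.

Consider the reflection $x_1\mapsto-x_1$, that is, $\theta\mapsto\pi-\theta$. The functions $v,\Psi^3,\psi$ are even and $w,\Psi^1$ are odd. For $Y=0$, the field $\sigma^3$ is invariant, while $\sigma^1$, $e_\theta$ and $Q$ change sign. Hence $b$ and $\rho$ are odd. The solution with $\ell=0$ at $\theta=\pi/2$ is therefore even. It takes the same value at $-\pi/2$ and $3\pi/2$, so it is $2\pi$-periodic. It is smooth in $(\theta,z,h)$, affine in $\kappa$ and supported in $\mathcal T$, and it preserves the parities of $\sigma^1$ and $\sigma^3$. Thus \eqref{eq:sym1} holds. At $h=0$ we have $\rho=[\eta\hat X]\cdot e_3$, so $X$ is $\epsilon$ times a field independent of $g,\epsilon,N,\kappa$.

\emph{Step 4: the second row.} Define the Piola transforms $t^i$ by $t^i_j\circ\Psi=\sigma^i\cdot\nabla\Psi^j/\det\nabla\Psi$. They are zero-homogeneous, and $t^i$ is divergence free if and only if $\sigma^i$ is. We work on the plane $\Psi^3=1$, with coordinates $\zeta=(\Psi^1,\Psi^2)$. Equations \eqref{eq:sym2} define $t^2_3=ht^3_2$ and $t^2_1=t^1_2$. It remains to find $t^2_2$ such that
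\begin{equation}\label{eq:row2}
\partial_1t^1_2+\partial_2t^2_2-h\,\zeta\cdot\nabla t^3_2=0 .
\end{equation}
For $|\zeta|\ge5$, the transform $\bar t$ of $\bar\sigma$ provides a solution. Let $\chi$ be a radial cutoff equal to $0$ for $|\zeta|\le5$ and to $1$ for $|\zeta|\ge6$. Let $E$ be the left side of \eqref{eq:row2} when $t^2_2$ is replaced by $\tilde t=N+\chi(\bar t^2_2-N)$. Then $E$ is even in $\zeta_1$ and supported in $\{|\zeta|\le6\}$. Integrate by parts over this disc. The boundary integrands involve only $\bar t$ and are odd under $\zeta\mapsto-\zeta$, so
\[
\int E\,d\zeta=2h\,\mathcal I,\qquad\mathcal I:=\int_{|\zeta|<6}t^3_2\,d\zeta .
\]
The number $\mathcal I$ is affine in $\kappa$ and smooth in $h$. At $h=0$ it equals $\epsilon\mathcal I_1+\kappa\mathcal I_2$ with fixed constants $\mathcal I_1,\mathcal I_2$, because $\bar\sigma^3_2$ is odd in $\zeta$. Using $A_v=\diag(a,-1)$ on $\mathcal T$ and $d\zeta=z^{-3}dz\,d\theta$, we compute
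\[
\mathcal I_2=\iint\Big(\frac\beta a\cos^2\theta+\frac12\Big(\frac\beta a+\beta''\Big)\sin^2\theta\Big)\frac{dz\,d\theta}{z^3}
=\pi\int\beta\Big(\frac3{2az^3}+\frac6{z^5}\Big)dz\ne0 .
\]
So we can choose $\kappa$, smoothly in $h$, such that $\mathcal I=0$.

Now $\int E\,d\zeta_2$ is an even function of $\zeta_1$ with zero integral. It therefore equals $H''$ for a function $H$ supported in $[-6,6]$. Fix $\beta_0\in C_c^\infty(7,8)$ with integral one, put $\omega=H(\zeta_1)\beta_0(\zeta_2)$, and add the divergence-free field $(\partial_2\omega,-\partial_1\omega,0)$ to $t^1$. This preserves \eqref{eq:sym1}, since $t^1_3$ is unchanged. It preserves \eqref{eq:pot}, since $w=0$ near the support of $\omega$. It replaces $E$ by $E-H''\beta_0$, whose integral over each line $\zeta_1=\text{const}$ vanishes. Hence
\[
t^2_2=\tilde t-\int_{-\infty}^{\zeta_2}(E-H''\beta_0)
\]
solves \eqref{eq:row2} and equals $\bar t^2_2$ outside a compact set. Thus $\sigma=\bar\sigma$ near the equator, and the two half-spaces fit together smoothly.

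At $h=0$ we have $\tilde t=N$, and each of $\kappa$, $E$ and $\omega$ is $\epsilon$ times a fixed quantity. This gives the stated form of $\sigma$ and $\varphi$.
\end{proof}

\subsection{The stored energy}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Let $B$ be the gap of $((w,0,v),\sigma,\varphi)$. For $h>0$ it is also the gap of $(y,\sigma,\varphi)$. At $h=0$ the terms containing $N$ cancel, and $B=B_0+\epsilon B_1$, where $B_1$ is the gap for $(\tau,\varphi_1)$. By \eqref{eq:taylor}, $|B_1|\le c^*|x-x'|^2$ for a fixed constant $c^*$. If $x$ and $x'$ lie in the same cap, then
\[
B_1=\tfrac12|\xi-\xi'|^2\ge\tfrac12|x-x'|^2 .
\]
Choose $\epsilon=c_*/(2c^*)$, then $g$ from Lemma~\ref{lem:scalar} with $\delta=\epsilon/4$, and then $N>\sup|e_3\otimes s+\epsilon\tau|$. At $h=0$ we get $B\ge3c|x-x'|^2$ for some $c>0$. Applying \eqref{eq:taylor} to the change in $(\sigma,\varphi)$ gives $B\ge2c|x-x'|^2$ for all small $h$.

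Let $F=\nabla y$ and $D=\diag(h^{1/2},h^{1/2},h)$. The matrix $D\sigma F^TD$ is symmetric. Its entries $(3,1)$ and $(3,2)$ are $O(h^{1/2})$. Its diagonal blocks, of sizes two and one, converge uniformly to those of $NI+e_3\otimes s+\epsilon\tau$. So it is positive definite for small $h$. Consequently
\[
S:=F^{-1}\sigma=F^{-1}(\sigma F^T)F^{-T}
\]
is symmetric and positive definite, and $|S|=O(h)$.

Put $C=F^TF$. Since $|F(x')-F(x)|=O(|x-x'|)$ uniformly in $h$, we can fix $h>0$ so small that
\[
\varphi(x')-\varphi(x)-\tfrac12S(x):(C(x')-C(x))=B-\tfrac12\big|(F(x')-F(x))S(x)^{1/2}\big|^2\ge c|x-x'|^2 .
\]
Adding the inequality with $x,x'$ exchanged shows that $|C(x)-C(x')|\ge c'|x-x'|$ with $c'>0$. So $C$ embeds the unit sphere in the symmetric matrices. Lemma~\ref{lem:MS} gives a smooth uniformly convex $\widetilde W$ with $\widetilde W(C)=\varphi$ and $2D\widetilde W(C)=S$.

To bound the Hessian, choose a ball containing the image of the sphere, and multiply $\widetilde W$ by a cutoff equal to one on the doubled ball. Then add a large multiple of a smooth convex function with bounded Hessian that vanishes on the ball and is uniformly convex outside the doubled ball. Finally add a constant so that $\widetilde W\ge0$.

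Since $S\succ0$, the choice $P=0$ is optimal in \eqref{eq:LDR}. Thus $V(\nabla y)=W(\nabla y)$ and $DV(\nabla y)=\sigma$. The field $\sigma$ is bounded, so it is divergence free across the origin. Integrating \eqref{eq:lower} shows that $y$ is the unique minimizer of \eqref{eq:relaxed}, and hence of \eqref{eq:cov}. Finally,
\[
(\sigma(x)-\sigma(x')):(F(x)-F(x'))=B(x,x')+B(x',x)>0\qquad\text{for }x\ne x'.
\]
So the zero-homogeneous field $\sigma$ is not constant, and it has no limit at the origin.
\end{proof}

\begin{remark}[Determinant constraint]
Let $\Gamma\ge0$ be a convex function that vanishes on the range of $\det\nabla y$, blows up at $0$, and is infinite on $(-\infty,0]$. Then $y$ is also the unique minimizer for $V(F)+\Gamma(\det F)$. This energy is polyconvex, frame indifferent, and infinite under complete compression.
\end{remark}

\section{A planar example without strain convexity}\label{sec:example}

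Theorem~\ref{thm:cont} does not follow from the convexity, growth and smoothness of $V$ alone.

\begin{proposition}[Unbounded stress]\label{prop:planar}
There is a convex function on $\R^{4\times2}$ that satisfies Assumption~\ref{ass:growth} with $p=2$ and has a minimizer on a disc whose gradient and stress are unbounded near the center.
\end{proposition}

\begin{proof}
Identify $\R^4$ with $\mathbb C^2$ and put $t=\log(1/r)$. On the disc $\{t>10\}$ define
\[
u=2r\,(\log t\;e^{i\theta},\ e^{2i\theta}),\qquad\psi=2r\,(\log t\;e^{i\theta},\ t^{-1}e^{2i\theta}).
\]
Both maps are in $\Sob^{1,2}$. Let $\sigma$ consist of the cofactor matrices of $\nabla\psi^1$ and $\nabla\psi^2$, so that $\Div\sigma=0$. Represent $F=\nabla u$ by the complex derivatives $(\partial u^1,\partial u^2,\bar\partial u^1,\bar\partial u^2)\in\mathbb C^4$. This rescales the inner product by a constant, which is harmless. With $f=2\log t-1/t$,
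\[
F=\big(f,\ 3e^{i\theta},\ -t^{-1}e^{2i\theta},\ -e^{3i\theta}\big),\qquad
\sigma=\big(f,\ (3t^{-1}+t^{-2})e^{i\theta},\ t^{-1}e^{2i\theta},\ (t^{-1}-t^{-2})e^{3i\theta}\big).
\]
Put $\varphi=\frac12(f^2-t^{-2})$. Let primes denote values at a second point, and let $\omega=1-\cos(\theta-\theta')$. Since $1-\cos j(\theta-\theta')\le j^2\omega$,
\[
B:=\varphi'-\varphi-\sigma:(F'-F)\ \ge\ \tfrac12(f-f')^2-\tfrac12\Big(\frac1t-\frac1{t'}\Big)^2+\Big(\frac{12}{t^2}-\frac4{tt'}\Big)\omega .
\]
We have $|f-f'|\ge2|\log(t/t')|\ge20\,|1/t-1/t'|$. If $t'\ge t/2$, the coefficient of $\omega$ is at least $2/(tt')$. If $t'<t/2$, then $(f-f')^2\ge1$, while $\omega/(tt')\le1/50$. In both cases
\[
B\ge\tfrac14(f-f')^2+\frac\omega{tt'}\ge c\,|\sigma-\sigma'|^2 .
\]
By \cite{ALM}, values $\varphi$ and gradients $\sigma$ prescribed on an arbitrary set and satisfying $B\ge c|\sigma-\sigma'|^2$ extend to a convex function $V_0$ with Lipschitz gradient.

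The range of $F$ lies within a bounded distance of the half-line $\{(\lambda,0,0,0):\lambda\ge0\}$. Along this half-line, the tangent planes at $f=\lambda$ give $V_0\ge\frac12\lambda^2-c$. Add to $V_0$ the squared distance to a convex tube around the half-line that contains the range of $F$, and add a constant. The result is convex, satisfies Assumption~\ref{ass:growth} with $p=2$, and has derivative $\sigma$ at $\nabla u$. So $u$ is a minimizer, and $f\to\infty$ at the center.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}

Convexity in the Cauchy-Green strain tensor makes the relaxed problem convex in every dimension, but its effect on regularity depends on the dimension. For two-dimensional bodies it gives Lipschitz deformations, a continuous stress and straight wrinkles. For three-dimensional bodies it allows point singularities, even in pure tension and without interpenetration.

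The following questions are not settled here.
\begin{itemize}
\item \emph{Optimal modulus.} We do not know whether the planar stress is always H\"older continuous, and we do not claim that the exponent $1/8$ is sharp.
\item \emph{Boundary regularity.} Our estimates are interior. A global Lipschitz bound for smooth data would make the truncated linear program of \cite{HKKS} exact at a finite truncation radius.
\item \emph{Specific energies in three dimensions.} The energy of Theorem~\ref{thm:sing} is built for the purpose. Continuity of the stress for the three-dimensional SVK energy, or for isotropic energies, remains open.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274, 2018.
\bibitem{Ball} J. M. Ball. Some open problems in elasticity. In Geometry, Mechanics, and Dynamics. Springer, 2002.
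\bibitem{BDGP} V. B\"ogelein, F. Duzaar, R. Giova, A. Passarelli di Napoli. Higher regularity in congested traffic dynamics. Math. Ann. 385, 2023.
\bibitem{CM} C. Carstensen, S. M\"uller. Local stress regularity in scalar nonconvex variational problems. SIAM J. Math. Anal. 34, 2002.
\bibitem{CF} M. Colombo, A. Figalli. Regularity results for very degenerate elliptic equations. J. Math. Pures Appl. 101, 2014.
\bibitem{Dacorogna} B. Dacorogna. Direct Methods in the Calculus of Variations. 2nd ed., Springer, 2008.
\bibitem{DM} B. Dacorogna, P. Marcellini. Implicit Partial Differential Equations. Birkh\"auser, 1999.
\bibitem{DU} G. Daskalopoulos, K. Uhlenbeck. Analytic properties of minimal stretch maps and geodesic laminations. arXiv:2205.08250.
\bibitem{DSS} D. De Silva, O. Savin. Minimizers of convex functionals arising in random surfaces. Duke Math. J. 151, 2010.
\bibitem{Gao} D. Y. Gao, P. Neff, I. Roventa, C. Thiel. On the convexity of nonlinear elastic energies in the right Cauchy-Green tensor. J. Elasticity 127, 2017.
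\bibitem{GT} A. Guerra, R. Tione. A singular minimizer of a smooth strongly polyconvex functional in two dimensions. arXiv:2609.32404.
\bibitem{HKKS} D. Henrion, M. Korda, M. Kru\v z\'ik, K. Sehnalov\'a. Semidefinite relaxations for nonlinear elasticity with energies convex in the Cauchy-Green strain tensor. arXiv:2604.13566.
\bibitem{KSS} B. Kirchheim, E. Spadaro, L. Sz\'ekelyhidi Jr. Equidimensional isometric maps. Comment. Math. Helv. 90, 2015. arXiv:1408.6737.
\bibitem{LDR} H. Le Dret, A. Raoult. Quasiconvex envelopes of stored energy densities that are convex with respect to the strain tensor. In Calculus of Variations, Applications and Computations. Pitman Res. Notes Math. 326, 1995.
\bibitem{MS} C. Mooney, O. Savin. Some singular minimizers in low dimensions in the calculus of variations. Arch. Ration. Mech. Anal. 221, 2016. arXiv:1503.00671.
\bibitem{Pipkin} A. C. Pipkin. Relaxed energy densities for large deformations of membranes. IMA J. Appl. Math. 52, 1994.
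\bibitem{SV} F. Santambrogio, V. Vespri. Continuity in two dimensions for a very degenerate elliptic equation. Nonlinear Anal. 73, 2010.
\bibitem{Steigmann} D. J. Steigmann. Tension-field theory. Proc. Roy. Soc. London A 429, 1990.
\bibitem{SY} V. \v Sver\'ak, X. Yan. A singular minimizer of a smooth strongly convex functional in three dimensions. Calc. Var. Partial Differential Equations 10, 2000.
\bibitem{Uhlenbeck} K. Uhlenbeck. Regularity for a class of non-linear elliptic systems. Acta Math. 138, 1977.
\end{thebibliography}

\end{document}
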